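\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\T}{^\top}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tes}{\tilde\theta}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\alg}{\textsc{Relearn} LQR}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sat}{sat}

\title{The Lifetime of Stability-Certified On-Policy LQR\\
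under Small Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how long \alg{}, an on-policy scheme that is
exponentially stable without disturbances, keeps working under Gaussian
process noise of covariance $\sigma^2I$. We consider a controllable plant, a
sufficiently rich multisine dither, a fixed forgetting factor $\lambda$, and
a start at the optimal steady state. The lifetime $\tau$ is the first time at
which the estimate and the gain leave a prescribed compact neighborhood of
their optimal values, on which the gain stabilizes both plant and model. As
the stepsize $\gamma$ tends to zero, we prove that
\[
\log\tau\sim\frac{\log(1/\gamma)}{\log(1/\lambda)}
\Big(\log\frac1\gamma+\frac{p_\star}{\sigma^2}\Big)
\]
in probability, uniformly over all $\sigma$ below a threshold. The explicit
constant $p_\star$ is the least disturbance power that cancels the dither in
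one direction. For fixed small $\sigma$, the lifetime is thus only
quasi-polynomial in $1/\gamma$, with a leading exponent that does not depend
on the plant, the cost, the dither, or the noise level. In the same setting,
saturating the estimator step raises $\log\tau$ to the order
$1/(\gamma\sigma^2)$.
\end{abstract}

\section{Introduction}

A controller that must adapt indefinitely has to forget old data and keep its
stepsize away from zero. The same two features leave it permanently exposed
to noise. When the noise is unbounded, the relevant question for such a
controller is how long it runs before it fails.

For the Linear Quadratic Regulator (LQR) with unknown dynamics, Sforni,
Carnevale, Notarnicola and Notarstefano~\cite{sforni} introduced \alg{}. At
each sample, this scheme moves its model a fraction $\gamma$ of the way toward
a least squares estimate with forgetting factor $\lambda$, and takes a policy
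gradient step of size $\gamma$. An oscillator supplies the excitation. For
fixed $\lambda$ and small $\gamma$, the optimal steady state of the noise-free
loop is locally exponentially stable. Stochastic disturbances are left
in~\cite{sforni} for future work.

Related schemes have been studied under noise in two ways. Worst-case
analyses assume a lower bound on the signal-to-noise ratio of the
data~\cite{zhao}, or bounded disturbances and a small known parameter
set~\cite{bartos}. Stochastic analyses such as~\cite{wang,song} retain all
past data. In particular, \cite{song} proves convergence of on-policy policy
gradient on an event of prescribed probability, using Gaussian dither and
vanishing stepsizes. For recursive algorithms with constant gain and
light-tailed increments, large deviations theory gives escape times that are
exponential in the inverse gain~\cite{dupuis,williams}. Covariance wind-up and
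bursting under poor excitation are also
classical~\cite{anderson,tsakalis,goel}, and moment bounds for least squares
with forgetting go back at least to~\cite{niedzwiecki}. To our knowledge, these
works do not determine how often a properly dithered loop bursts.

Our main contribution is the exact logarithmic asymptotics, as $\gamma\to0$,
of the lifetime of \alg{} started at its steady state under small Gaussian
noise. The exponential law does not hold. Occasionally the noise cancels the
dither in one direction for about $2\log(1/\gamma)/\log(1/\lambda)$ samples.
The estimator then forgets that direction, and one further sample produces an
error of order $1/\gamma$. We compute the probability of this event and show
that no other route to failure has a smaller exponent. We also show that, with
the same exponent, the gain can jump from nearly optimal to norm $1/\gamma$ in
one step, and we find the least disturbance energy that causes a failure.
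Finally, we prove that a saturation in the estimator gives a lifetime that is
exponential in $1/\gamma$.

Several ideas in the proofs have known origins. The squared logarithm is
typical of small deviations of geometrically weighted sums of independent
variables~\cite{dunker}. Bounding a Gram matrix through conditional small-ball
estimates and a net is standard in identification~\cite{simchowitz}. Exit by a
single large jump, and its suppression by truncation, are known for
heavy-tailed noise~\cite{imkeller,rhee}. Here the noise is Gaussian and the
loop itself creates the heavy tail. The sharp constants must therefore be
obtained for dependent regressors whose law is changed by the learning process.

Section~\ref{sec:setup} states the problem and Section~\ref{sec:main} the
results. Section~\ref{sec:analysis} contains the analysis, whose auxiliary
statements are proved in the appendices. Section~\ref{sec:example} works out
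the scalar case.

\paragraph*{Notation}
The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\col$ stacks its
arguments, and $\lambda_{\min}$ is the smallest eigenvalue. We set
$L:=\log(1/\gamma)$ and $\ell:=\log(1/\lambda)$. Positive constants $c,C$ may
change from line to line. Unless stated otherwise, they depend only on the
plant, the cost, the dither, $\lambda$, and the set $\cD$ introduced below.
``For small $\gamma$'' refers to a threshold that may also depend on
previously fixed tolerances, but never on time or on the noise level $\sigma$.
Likewise, $o(1)$ refers to $\gamma\to0$ and is uniform in time and in $\sigma$.

\section{Preliminaries and Problem Setup}
\label{sec:setup}

We first recall the LQR cost and then define the lifetime of the scheme.

\subsection{Policy Gradient for LQR}

Consider the plant
\begin{equation}\label{eq:plant}
x_{t+1}=A_\star x_t+B_\star u_t+v_t,\qquad x_t\in\R^n,\quad u_t\in\R^m,
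\end{equation}
and cost matrices $Q\succ0$, $R\succ0$.

\begin{assumption}[Plant and Noise]\label{ass:plant}
The pair $(A_\star,B_\star)$ is controllable. The vectors $v_0,v_1,\dots$ are
independent with law $\mathcal N(0,\sigma^2I_n)$, where $\sigma\in(0,1]$.
\end{assumption}

For a model $\theta=[A\;B]\T$ and a gain $K$, let $\cA(\theta,K):=A+BK$. When
this matrix is Schur, define
\[
J(K,\theta):=\tfrac12\Tr\sum_{t\ge0}(\cA(\theta,K)^t)\T(Q+K\T RK)\cA(\theta,K)^t,
\qquad G(K,\theta):=\nabla_KJ(K,\theta).
\]
Both functions are smooth on their open domain. We use gradient dominance in
the following form.

\begin{lemma}[{\cite[Lemma~3]{fazel}}]\label{lem:pl}
Let $\theta$ be stabilizable, let $K_\theta$ be its unique optimal gain, and
let $W_\theta:=\sum_{t\ge0}\cA(\theta,K_\theta)^t(\cA(\theta,K_\theta)^t)\T$.
Whenever $\cA(\theta,K)$ is Schur,
\[
J(K,\theta)-J(K_\theta,\theta)\le\mu(\theta)\|G(K,\theta)\|^2,
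\qquad \mu(\theta):=2\|W_\theta\|/\lambda_{\min}(R).
\]
\end{lemma}

Both $J(K_\theta,\theta)$ and $\mu(\theta)$ are bounded near any stabilizable
model, because
$\tfrac12\lambda_{\min}(Q)\|W_\theta\|\le J(K_\theta,\theta)\le J(K,\theta)$
for any fixed stabilizing $K$. We write $\theta_\star:=[A_\star\;B_\star]\T$,
$K_\star:=K_{\theta_\star}$ and $\cA_\star:=A_\star+B_\star K_\star$. The set
of gains that stabilize the plant is $\cK$.

\subsection{\alg{} with Process Noise: Problem Setup}

Given $\lambda\in(0,1)$ and $\gamma\in(0,1)$, the scheme of~\cite{sforni} is
\begin{subequations}\label{eq:alg}
\begin{align}
u_t&=K_tx_t+d_t,\qquad \varphi_t:=\col(x_t,u_t),\\
H_{t+1}&=\lambda H_t+\varphi_t\varphi_t\T,\qquad
S_{t+1}=\lambda S_t+\varphi_tx_{t+1}\T,\label{eq:HS}\\
\theta_{t+1}&=\theta_t-\gamma H_t^\dagger(H_t\theta_t-S_t),\label{eq:theta}\\
K_{t+1}&=K_t-\gamma G(K_t,\theta_t).\label{eq:K}
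\end{align}
\end{subequations}

\begin{assumption}[Dither]\label{ass:dither}
The dither is a real signal $d_t=\sum_{\omega\in\Omega}\hat d_\omega
e^{\ii\omega t}$, with $\Omega\subset(-\pi,\pi]$ finite. It is sufficiently
rich of order $n+1$: if $\eta_0,\dots,\eta_n\in\R^m$ satisfy
$\sum_{k=0}^n\eta_k\T d_{t+k}=0$ for all $t$, then they all vanish.
\end{assumption}

The oscillators of~\cite{sforni} generate signals of this kind. For a fixed
$K\in\cK$, the noise-free steady state and its regressor are
\[
\bar x_t(K):=\sum_{\omega\in\Omega}
(e^{\ii\omega}I-A_\star-B_\star K)^{-1}B_\star\hat d_\omega e^{\ii\omega t},
\qquad
\bar\varphi_t(K):=\col\big(\bar x_t(K),K\bar x_t(K)+d_t\big).
\]
We start the loop on the steady-state locus certified in~\cite{sforni}.
Namely, we set $v_t:=0$ for $t<0$ and, for all $t\le0$,
\begin{equation}\label{eq:init}
(\theta_t,K_t)=(\theta_\star,K_\star),\quad x_t=\bar x_t(K_\star),\quad
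H_t=\sum_{j<t}\lambda^{t-1-j}\varphi_j\varphi_j\T,\quad S_t=H_t\theta_\star.
\end{equation}

Let $\cO$ be the open set of pairs $(\theta,K)$ for which both $\cA(\theta,K)$
and $\cA(\theta_\star,K)$ are Schur. Outside $\cO$, either~\eqref{eq:K} is
undefined or the gain does not stabilize the plant. Fix \emph{any} compact set
$\cD\subset\cO$ having $(\theta_\star,K_\star)$ in its interior. For instance,
$\cD$ may impose arbitrarily large bounds on $\|\theta\|$, $J(K,\theta)$ and
$J(K,\theta_\star)$. Our goal is to determine the \emph{lifetime}
\[
\tau:=\inf\{t\ge0\mid(\theta_t,K_t)\notin\cD\}.
\]

\section{On-Policy LQR under Noise: Lifetime, Bursts and Saturation}
\label{sec:main}

The plant and the dither enter the answer through a single number. Let
$\Gamma_\omega:=(e^{\ii\omega}I-\cA_\star)^{-1}$ and, for
$a\in\R^n\setminus\{0\}$ and $\eta\in\R^m$, define
\begin{equation}\label{eq:p}
p(a,\eta):=\sum_{\omega\in\Omega}
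\frac{|\hat m_\omega|^2}{\|\Gamma_\omega\T a\|^2},\qquad
\hat m_\omega:=(a\T\Gamma_\omega B_\star+\eta\T)\hat d_\omega,\qquad
p_\star:=\min_{a\ne0,\,\eta}p(a,\eta).
\end{equation}
The quantity $p(a,\eta)$ is the least mean power of a multisine disturbance
that makes $a\T x_t+\eta\T d_t$ vanish in steady state under the gain
$K_\star$. We call $p_\star$ the \emph{cancellation power}. The function $p$ is
homogeneous of degree zero, and $\sum_\omega|\hat m_\omega|^2$ is positive
definite in $(a,\eta)$ by Lemma~\ref{lem:path}(i) below. Hence the minimum is
attained and positive. Finally, let
\begin{equation}\label{eq:Lambda}
\Psi(s):=\frac{s}{\ell}\Big(s+\frac{p_\star}{\sigma^2}\Big),\qquad
\Lambda:=\Psi(L)=\frac{\log(1/\gamma)}{\log(1/\lambda)}
\Big(\log\frac1\gamma+\frac{p_\star}{\sigma^2}\Big).
\end{equation}

\begin{theorem}\label{th:life}
Let Assumptions~\ref{ass:plant} and~\ref{ass:dither} hold, fix $\lambda$ and
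$\cD$, and initialize~\eqref{eq:plant}--\eqref{eq:alg} by~\eqref{eq:init}.
There exists $\bar\sigma\in(0,1]$ such that, for every $\varepsilon>0$,
\[
\lim_{\gamma\to0}\;\sup_{0<\sigma\le\bar\sigma}
\bP\big(|\log\tau-\Lambda|>\varepsilon\Lambda\big)=0.
\]
\end{theorem}

The proof is given in Section~\ref{sec:pf1}. For fixed $\sigma\le\bar\sigma$,
the theorem says that, in probability,
\[
\tau=\exp\Big((1+o(1))\frac{\log^2(1/\gamma)}{\log(1/\lambda)}\Big).
\]
A stronger or richer dither cannot improve this leading term. The uniformity
in $\sigma$ also covers the regime $\sigma^{-2}\gg L$, in which the term
containing $p_\star$ dominates.

The next result shows that a failure can reach the control input, and gives a
deterministic counterpart of Theorem~\ref{th:life}.

\begin{theorem}\label{th:burst}
In the setting of Theorem~\ref{th:life}, the following statements hold for
every $\varepsilon\in(0,1)$ and small $\gamma$.
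\begin{enumerate}[(i)]
\item Consider the event that, for some $t\le3L/\ell$,
\[
(\theta_j,K_j)\in\cO\ \text{ and }\ \|K_j-K_\star\|\le\varepsilon
\ \text{ for all }j\le t,\qquad \|K_{t+1}\|\ge1/\gamma.
\]
For all $\sigma\le\bar\sigma$, its probability lies between
$e^{-(1+\varepsilon)\Lambda}$ and $e^{-(1-\varepsilon)\Lambda}$.
\item The infimum of $\sum_t\|v_t\|^2$ over all deterministic disturbances
that yield $\tau<\infty$ lies between $2(1-\varepsilon)p_\star L/\ell$ and
$2(1+\varepsilon)p_\star L/\ell$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:pf2}.

\begin{remark}
In item (i), the estimated closed loop is Schur whenever the gradient is
evaluated. Skipping the gain update when this test fails would therefore not
prevent the jump. If $m=1$, the set $\cK$ is bounded, so for small $\gamma$
the new gain does not stabilize the plant. In general, it is either not
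stabilizing or has true cost at least $c/\gamma^2$.
\end{remark}

An effective safeguard is to bound the step of the estimator. Let
$\sat(X):=X/\max\{1,\|X\|\}$ and replace~\eqref{eq:theta} by
\begin{equation}\label{eq:sat}
\theta_{t+1}=\theta_t-\gamma\sat\big(H_t^\dagger(H_t\theta_t-S_t)\big).
\end{equation}
The saturation is inactive near the steady state~\eqref{eq:init}, so the local
noise-free dynamics is unchanged.

\begin{theorem}\label{th:sat}
Consider the setting of Theorem~\ref{th:life} with~\eqref{eq:sat} in place
of~\eqref{eq:theta}. There exist $\bar\sigma',c_1,c_2>0$ such that
\[
\lim_{\gamma\to0}\;\inf_{0<\sigma\le\bar\sigma'}
\bP\Big(\frac{c_1}{\gamma\sigma^2}\le\log\tau\le\frac{c_2}{\gamma\sigma^2}\Big)=1.
\]
\end{theorem}

The proof is given in Section~\ref{sec:pf3}.

\begin{remark}
The results are asymptotic in $\gamma$, with $\lambda$ fixed as
in~\cite{sforni}. The noise thresholds depend on $\cD$ and on the problem
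data. They ensure that the typical error of a least squares estimate with
finite memory is small compared with $\cD$.
\end{remark}

\section{Lifetime Analysis}
\label{sec:analysis}

We first write the parameter error as a moving average of least squares
errors. We then bound the tail of these errors and construct a burst that
matches the bound. The three theorems follow from these ingredients.

\subsection{Closed-Loop Dynamics in Error Coordinates}

From time $\tau$ on, we let~\eqref{eq:plant} and~\eqref{eq:HS} run with a
frozen gain. That is, we apply $\hat K_t:=K_{\min\{t,\tau-1\}}$. This does not
change $\tau$, and it defines $x_t,\varphi_t,H_t,S_t$ for all $t$. Let
$\cK_0\subset\cK$ be the compact projection of $\cD$ on the gains. Since $G$ is
bounded on $\cD$,
\begin{equation}\label{eq:slow}
\hat K_t\in\cK_0,\qquad \|\hat K_{t+1}-\hat K_t\|\le C\gamma.
\end{equation}
Let $\cF_t$ be generated by $(v_j)_{j<t}$. The variables $x_t,H_t,S_t$ are
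$\cF_t$-measurable, while $\theta_t$, $K_t$, $\hat K_t$ and the event
$\{\tau\le t\}$ are $\cF_{t-1}$-measurable. Given $\cF_{t-1}$, with $t\ge1$,
the state $x_t$ is Gaussian with covariance $\sigma^2I$.

Lemma~\ref{lem:path}(i) below gives $H_0\succ0$, so that
$H_t\succeq\lambda^tH_0$ is always invertible. Define
\[
\tes_t:=\theta_t-\theta_\star,\qquad
Z_t:=S_t-H_t\theta_\star=\sum_{j<t}\lambda^{t-1-j}\varphi_jv_j\T,\qquad
\Delta_t:=H_t^{-1}Z_t.
\]
For $t<\tau$, the update~\eqref{eq:theta} becomes
\begin{equation}\label{eq:err}
\tes_{t+1}=(1-\gamma)\tes_t+\gamma\Delta_t,\qquad \tes_0=0.
\end{equation}

The next two lemmas hold for every disturbance sequence. Their proofs do not
use the update of $\theta_t$, so they also apply to~\eqref{eq:sat}.

\begin{lemma}\label{lem:path}
Let $q:=|\Omega|$. There exist $\rho\in(\lambda,1)$ and $\beta_0>0$ such that,
with $U_t:=\sum_{j<t}\rho^{t-1-j}\|v_j\|^2$, the following statements hold for
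small $\gamma$ and all $t$.
\begin{enumerate}[(i)]
\item $\sum_{j=t-q}^{t-1}\bar\varphi_j(K)\bar\varphi_j(K)\T\succeq cI$ for all
$K\in\cK_0$, and $\sum_{j=t-q}^{t-1}d_jd_j\T\succeq cI$.
\item Every product of $k$ consecutive matrices $A_\star+B_\star\hat K_j$ has
norm at most $C\rho^k$. Moreover,
$\|x_t-\bar x_t(\hat K_t)\|\le C(\gamma+\sqrt{U_t})$ and
$\|\varphi_t\|^2+\|H_t\|+\|Z_t\|\le C(1+U_t)$.
\item $\|\Delta_t\|^2\le U_t/\lambda_{\min}(H_t)$.
\item If $U_t\le\beta_0$, then $H_t\succeq cI$ and $\|\Delta_t\|\le C\sqrt{U_t}$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:path}.

\begin{lemma}\label{lem:gain}
For every $r>0$ there exist $r'\in(0,\min\{r,1/2\}]$ and $T_0>0$ such that, for
small $\gamma$ and $0\le t\le\tau$,
\[
\|\tes_j\|\le r'\ \text{ for all }j\in[t-T_0/\gamma,t)
\quad\Longrightarrow\quad\|K_t-K_\star\|\le r.
\]
\end{lemma}

The proof is given in Appendix~\ref{app:gain}.

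\subsection{Tail Analysis of the Least Squares Error}

A large error requires a long interval without excitation in some direction.
The following deterministic lemma bounds the energy that this takes.

\begin{lemma}\label{lem:energy}
For every $\varepsilon\in(0,1)$ there exist $r>0$ and $N_0$ with the following
property for small $\gamma$. Let $\mathcal I=\{t_0,\dots,t_0+N-1\}$, with
$N\ge N_0$ and $\|x_{t_0}\|\le N^3$. If some unit vector $\xi$ satisfies
$|\xi\T\varphi_j|\le r$ on $\mathcal I$, and $\|\hat K_j-K_\star\|\le r$ on
$\mathcal I$, then
\[
\sum_{j\in\mathcal I}\|v_j\|^2\ge(1-\varepsilon)p_\star N.
\]
\end{lemma}

The proof is given in Appendix~\ref{app:energy}.

To handle the dependence between errors, we condition on a remote past. Set
\[
M:=\Big\lceil\frac{2L}{\ell}+\frac{2L}{\log(1/\rho)}\Big\rceil+1,\qquad
E_t:=\{U_{t-M}\le1/\gamma\},\qquad
\bP_t(\cdot):=\mathbf 1_{E_t}\,\bP(\cdot\mid\cF_{t-M}).
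\]
We have $\bE e^{U_j/(4\sigma^2)}\le\prod_{k\ge0}(1-\rho^k/2)^{-n/2}\le C$. On
$E_t$, the disturbances before $t-M$ contribute at most $\gamma$ to $U_j$ when
$j\ge t-2L/\ell$. Markov's inequality therefore gives
\begin{equation}\label{eq:U}
\bP(U_j>\beta)\le Ce^{-\beta/(4\sigma^2)},\qquad
\bP_t(U_j>\beta)\le Ce^{-\beta/(8\sigma^2)},
\end{equation}
where the second bound requires $\beta\ge2\gamma$ and $j\ge t-2L/\ell$. Since
$\Lambda\le CL^2/\sigma^2$, it follows that $\bP(E_t^c)\le e^{-2\Lambda}$ for
small $\gamma$.

\begin{proposition}\label{prop:tail}
For every $\varepsilon\in(0,1)$ there exist $r,s_0>0$ such that, for small
$\gamma$ and all $\sigma\le1$, $t\ge0$ and $s\in[s_0,L]$,
\begin{subequations}
\begin{align}
\bP_t\big(\|\Delta_t\|>e^s\big)&\le e^{-(1-\varepsilon)s^2/\ell},\label{eq:tail1}\\
\bP_t\Big(\|\Delta_t\|>e^s,\ \max_{j<t}\|\hat K_j-K_\star\|\le r\Big)
&\le e^{-(1-\varepsilon)\Psi(s)}.\label{eq:tail2}
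\end{align}
\end{subequations}
\end{proposition}

The proof is given in Appendix~\ref{app:tail}. Errors that are much smaller
than $1/\gamma$ are very unlikely to accumulate, as the next lemma shows.

\begin{lemma}\label{lem:avg}
For every $r>0$ there exists $\sigma_r\in(0,1]$ with the following property.
Given $\delta\in(0,1)$, let
$X_j:=\|\Delta_j\|\,\mathbf 1_{E_j\cap\{\|\Delta_j\|\le\gamma^{\delta-1}\}}$.
For small $\gamma$ and all $\sigma\le\sigma_r$ and $t\ge1$,
\[
\bP\Big(\gamma\sum_{j=0}^{t-1}(1-\gamma)^{t-1-j}X_j>r\Big)\le e^{-2\Lambda}.
\]
\end{lemma}

The proof is given in Appendix~\ref{app:avg}.

\subsection{Construction of a Burst}

Fix a minimizer $(a_\star,\eta_\star)$ in~\eqref{eq:p}, scaled so that
$\xi_\star:=\col(a_\star-K_\star\T\eta_\star,\eta_\star)$ is a unit vector. In
the following event, $H_t$ loses the direction $\xi_\star$ while $\theta_t$
barely moves. The next sample then displaces $\theta_t$ along that direction.

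\begin{proposition}\label{prop:burst}
For every $\varepsilon\in(0,1]$ there exists $r>0$ such that the following
holds for every $\delta\in(0,1/4)$, small $\gamma$, and all $\sigma\le1$ and
$t_0\ge0$. Let $N:=\lceil2(1+\delta)L/\ell\rceil$ and
$t_1:=t_0+\lceil\sqrt L\rceil+N$. There is an event $\cW\in\cF_{t_1}$ such that,
on
\[
\mathcal G_{t_0}:=\{\tau>t_0,\ \|K_{t_0}-K_\star\|\le r,\ U_{t_0}\le\sqrt L\},
\]
the following statements hold, with constants that may depend on $\varepsilon$.
\begin{enumerate}[(i)]
\item $\bP(\cW\mid\cF_{t_0})\ge
\exp\big(-(1+8\delta)\frac L\ell\big(L+\frac{p_\star+\varepsilon}{\sigma^2}\big)\big)$.
\item On $\cW$, $\gamma\sum_{j=t_1-N}^{t_1}\|\Delta_j\|=o(1)$. If $t_0=0$, the
sum can start at $j=0$.
\item On $\cW$, $\gamma\Delta_{t_1+1}=\gamma\Delta_{t_1}+\xi'\zeta\T$, where
$\xi'=\xi_\star+o(1)$ is an $\cF_{t_1}$-measurable unit vector. Given
$\cF_{t_1}$, the vector $\zeta\in\R^n$ has density at least
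$\gamma^ne^{-C/\sigma^2}$ on the ball $\|\zeta\|\le c\gamma^{-\delta}$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:burst}.

\subsection{Proof of Theorem~\ref{th:life}}
\label{sec:pf1}

Choose $r_\cD>0$ such that $\cD$ contains every pair with
$\|\theta-\theta_\star\|\le r_\cD$ and $\|K-K_\star\|\le r_\cD$. Let $R_\cD$
bound $\|\theta-\theta_\star\|$ on $\cD$. For $r\le r_\cD$, take $r',T_0$ from
Lemma~\ref{lem:gain}, and let $\sigma(r):=\sigma_{r'/2}$ be given by
Lemma~\ref{lem:avg}. In Steps 1--3 we assume $\sigma\le\sigma(r)$ and fix
$\delta\in(0,1/4)$.

\paragraph*{Step 1: an early exit requires a large error}
Suppose that $\tau\le T$, with $T$ an integer. By Lemma~\ref{lem:gain} and the
choice of $r_\cD$, there is a first $t\le\tau$ with $\|\tes_t\|>r'$, and
$\|K_j-K_\star\|\le r$ for all $j\le t$. By~\eqref{eq:err}, either the sum in
Lemma~\ref{lem:avg} exceeds $r'$, or $X_j\ne\|\Delta_j\|$ for some $j<t$. A
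union bound gives
\begin{equation}\label{eq:union}
\bP(\tau\le T)\le T\Big(2e^{-2\Lambda}+\sup_t\bP\big(E_t,\
\|\Delta_t\|>e^{(1-\delta)L},\ \max_{j<t}\|\hat K_j-K_\star\|\le r\big)\Big).
\end{equation}

\paragraph*{Step 2: before the exit, the gain is usually near $K_\star$}
Choose $T_1$ with $R_\cD e^{-T_1}\le r'/2$. For $0\le j<\tau$ and
$j_0:=\max\{0,j-\lceil T_1/\gamma\rceil\}$, equation~\eqref{eq:err} gives
\[
\|\tes_j\|\le r'/2+\gamma\sum_{i=j_0}^{j-1}(1-\gamma)^{j-1-i}\|\Delta_i\|.
\]
Given $t$, we use this bound for all nonnegative $j\in[t-T_0/\gamma,t)$. Only
$O(1/\gamma)$ indices $i,j$ are involved. By~\eqref{eq:tail1}, the probability
that $X_i\ne\|\Delta_i\|$ is at most $e^{-cL^2}$ for each $i$. By
Lemma~\ref{lem:avg}, each sum of the $X_i$ exceeds $r'/2$ with probability at
most $e^{-cL^2}$. Lemma~\ref{lem:gain} and~\eqref{eq:U} now yield, uniformly in
$t$,
\begin{equation}\label{eq:good}
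\bP(\mathcal G_t)\ge\bP(\tau>t)-o(1).
\end{equation}

\paragraph*{Step 3: repeated trials}
Suppose that $r$ is at most the radius that Proposition~\ref{prop:burst}
assigns to $\varepsilon$. On $\mathcal G_{t_0}\cap\cW$, either $\tau\le t_1+1$ or
\[
\tes_{t_1+2}=(1-\gamma)\tes_{t_1+1}+o(1)+\xi'\zeta\T.
\]
Thus $\|\zeta\|\ge2R_\cD+1$ forces $\tau\le t_1+2$. This has conditional
probability at least $c\gamma^ne^{-C/\sigma^2}=e^{-o(\Lambda)}$. Let
$T':=\lceil\sqrt L\rceil+N+2$ and
\[
\varpi:=\exp\Big(-(1+9\delta)\frac L\ell
\Big(L+\frac{p_\star+\varepsilon}{\sigma^2}\Big)\Big).
\]
By~\eqref{eq:good}, for all $t$,
\begin{equation}\label{eq:trial}
\bP(t<\tau\le t+T')\ge\varpi\big(\bP(\tau>t)-o(1)\big).
\end{equation}
Summing over $t=0,T',\dots,(k-1)T'$ gives
$1\ge k\varpi(\bP(\tau>kT')-o(1))$. With $k=\lceil L/\varpi\rceil$, we obtain
\begin{equation}\label{eq:late}
\bP\big(\tau>\lceil L/\varpi\rceil T'\big)=o(1).
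\end{equation}

\paragraph*{Step 4: choice of the parameters}
Let $r_1\le r_\cD$ be a radius valid in Proposition~\ref{prop:burst} for
$\varepsilon=1$, and define $\bar\sigma:=\sigma(r_1)$. Given
$\varepsilon\in(0,1)$, let $r_\varepsilon\le r_1$ be valid in
Propositions~\ref{prop:tail} and~\ref{prop:burst}.

If $\sigma\le\sigma(r_\varepsilon)$, we use Steps 1--3 with $r=r_\varepsilon$.
By~\eqref{eq:tail2}, the supremum in~\eqref{eq:union} is at most
$\exp(-(1-\varepsilon)(1-\delta)^2\Lambda)$. Moreover,
$\log(1/\varpi)\le(1+9\delta)(1+\varepsilon/p_\star)\Lambda$.

If $\sigma(r_\varepsilon)<\sigma\le\bar\sigma$, then $L/\sigma^2=o(L^2)$ and
$\Lambda=(1+o(1))L^2/\ell$. We use Steps 1--3 with $r=r_1$, taking the
tolerance in Step 3 equal to one. By~\eqref{eq:tail1}, the supremum is at most
$\exp(-(1-\varepsilon)(1-\delta)^2L^2/\ell)$. Moreover,
$\log(1/\varpi)=(1+9\delta+o(1))\Lambda$.

Since $\varepsilon$ and $\delta$ are arbitrary, we conclude that, for every
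$\varepsilon>0$, small $\gamma$, and all $\sigma\le\bar\sigma$,
\begin{equation}\label{eq:early}
\bP(\tau\le T)\le Te^{-(1-\varepsilon)\Lambda}\qquad\text{for all }T\ge1.
\end{equation}
By~\eqref{eq:late}, we also have $\bP(\tau>e^{(1+\varepsilon)\Lambda})=o(1)$.
These two estimates prove the theorem.\qed

\subsection{Proof of Theorem~\ref{th:burst}}
\label{sec:pf2}

\paragraph*{Item (i)}
For small $\gamma$, the event implies $\tau\le3L/\ell+1$. The upper bound
therefore follows from~\eqref{eq:early}.

For the lower bound, apply Proposition~\ref{prop:burst} with $t_0=0$, where
$\mathcal G_0$ holds surely, and set $t:=t_1+2\le3L/\ell$. On $\cW$, induction
with~\eqref{eq:slow}, \eqref{eq:err} and Proposition~\ref{prop:burst}(ii) shows
that $(\theta_j,K_j)=(\theta_\star,K_\star)+o(1)$ for all $j<t$. In particular,
$\tau\ge t$. Further,
\begin{equation}\label{eq:kick}
\begin{gathered}
\theta_t=\theta_\star+o(1)+(\xi_\star+o(1))\zeta\T,\qquad K_t=K_\star+o(1),\\
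\cA(\theta_t,K_t)=\cA_\star+o(1)+\zeta(a_\star+o(1))\T,
\end{gathered}
\end{equation}
where all the $o(1)$ terms are $\cF_{t_1}$-measurable. We now find values of
$\zeta$ for which the estimated loop is barely stable.

Let $k\ge1$ be the rank of the observability matrix of
$(a_\star\T,\cA_\star)$. By controllability, the row
$h(z):=\eta_\star\T+a_\star\T(zI-\cA_\star)^{-1}B_\star$ is not identically
zero. Its entries are rational of degree at most $k$, so it has at most $k$
zeros on the unit circle. Choose $z_0$ on the unit circle with $h(z_0)\ne0$,
real if $k=1$ and nonreal otherwise.

By pole placement, there is a smooth real curve $\zeta(\varrho)$, for $\varrho$
near one, such that the $k$ assignable eigenvalues of
$\cA_\star+\zeta(\varrho)a_\star\T$ are $\varrho z_0$ and, if $k\ge2$, its
conjugate and $k-2$ zeros. The other eigenvalues belong to $\cA_\star$. Let
$\zeta_0:=\zeta(1)$. Near the matrix $\cA_\star+\zeta_0a_\star\T$, the spectral
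radius is the modulus of a simple eigenvalue and hence is smooth. Its
derivative along the curve is one.

The model $\theta^\sharp:=\theta_\star+\xi_\star\zeta_0\T$ is stabilizable.
Indeed, $\cA(\theta^\sharp,K_\star)=\cA_\star+\zeta_0a_\star\T$ has the left
eigenvector $w\T=a_\star\T(z_0I-\cA_\star)^{-1}$ at $z_0$, and $w\T\zeta_0=1$.
Thus $w\T(B_\star+\zeta_0\eta_\star\T)=h(z_0)\ne0$, and the Hautus test applies.
Fix a neighborhood of $\zeta_0$ so small that $\mu(\theta_t)$ and
$J(K_{\theta_t},\theta_t)$ are bounded on it for small $\gamma$.

By~\eqref{eq:kick}, the spectral radius of $\cA(\theta_t,K_t)$, as a function
of $\zeta$ near $\zeta_0$, converges in $C^1$ to a function with value one and
nonzero gradient at $\zeta_0$. It therefore belongs to
$[1-2\gamma^5,1-\gamma^5]$ on a subset of this neighborhood of volume at least
$c\gamma^5$. On that subset, $(\theta_t,K_t)\in\cO$ and
$J(K_t,\theta_t)\ge c\gamma^{-5}$. Lemma~\ref{lem:pl} gives
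$\|G(K_t,\theta_t)\|\ge c\gamma^{-5/2}$, and so
$\|K_{t+1}\|\ge c\gamma^{-3/2}-C\ge1/\gamma$.

The probability of the event is thus at least
$c\gamma^{n+5}e^{-C/\sigma^2}\bP(\cW)$. Taking both tolerances in
Proposition~\ref{prop:burst} small enough proves the lower bound.

\paragraph*{Item (ii)}
Fix a small $\gamma$ and let $\sigma\to0$, so that
$\sigma^2\Lambda\to p_\star L/\ell$. Suppose that a disturbance of energy
$\mathcal E$ yields $\tau=T<\infty$. The recursion is continuous on $\cO$ and
$\cD$ is closed, so all nearby values of $(v_0,\dots,v_{T-1})$ yield
$\tau\le T$. Hence
$\liminf_{\sigma\to0}\sigma^2\log\bP(\tau\le T)\ge-\mathcal E/2$, and
\eqref{eq:early} gives $\mathcal E\ge2(1-\varepsilon)p_\star L/\ell$.

Conversely, let $\mathcal E_\star$ be the infimum and
$T:=\lceil3L/\ell\rceil+1$. Item (i) gives
\[
e^{-(1+\varepsilon)\Lambda}\le\bP(\tau\le T)
\le\bP\Big(\sum_{t<T}\|v_t\|^2\ge\mathcal E_\star\Big).
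\]
The logarithm of the right-hand side, multiplied by $\sigma^2$, tends to
$-\mathcal E_\star/2$. Therefore
$\mathcal E_\star\le2(1+\varepsilon)p_\star L/\ell$.\qed

\subsection{Proof of Theorem~\ref{th:sat}}
\label{sec:pf3}

The error now obeys $\tes_{t+1}=\tes_t-\gamma\sat(\tes_t-\Delta_t)$.

\paragraph*{Lower bound}
Take $r'\le1/2$ from Lemma~\ref{lem:gain} with $r=r_\cD$. By
Lemma~\ref{lem:path}(iv), there is $\beta>0$ such that $U_j\le\beta$ implies
$\|\Delta_j\|\le r'/2$. Let $j<\tau$ and $\|\tes_j\|\le r'$. If $U_j\le\beta$,
the saturation is inactive. Otherwise, the step has norm at most $\gamma$. In
both cases,
\[
\|\tes_{j+1}\|\le(1-\gamma)\|\tes_j\|+\gamma r'/2+2\gamma U_j/\beta.
\]
Let $Y_t:=\sum_{i<t}(1-\gamma)^{t-1-i}\|v_i\|^2$. For $\gamma\le(1-\rho)/2$, we
have $\sum_{j<t}(1-\gamma)^{t-1-j}U_j\le CY_t$. If $\tau\le T$, there is a first
$t\le\tau$ with $\|\tes_t\|>r'$, and at that time $Y_t\ge c/\gamma$. Since
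\[
\bE e^{Y_t/(4\sigma^2)}\le\prod_{k\ge0}\big(1-(1-\gamma)^k/2\big)^{-n/2}
\le e^{n/(2\gamma)},
\]
we obtain $\bP(\tau\le T)\le T\exp\big(n/(2\gamma)-c/(\gamma\sigma^2)\big)$.
This proves the lower bound for $\bar\sigma'$ small enough.

\paragraph*{Upper bound}
Since $B_\star\ne0$, we can fix $\kappa>0$ such that
$\|B-(1+\kappa)B_\star\|\ge2$ on $\cD$. Suppose that $\tau>t_0$ and
$U_{t_0}\le\sqrt L$. For a small constant $\beta$, impose
$\|v_j-\kappa B_\star d_j\|\le\beta$ during the next $T'$ steps.

The proof of Lemma~\ref{lem:path}(ii), with $(1+\kappa)\bar x$ in place of
$\bar x$, gives $x_j=(1+\kappa)\bar x_j(\hat K_j)+O(\beta)+o(1)$ for
$j\ge t_0+L/2$. The regressor associated with $(1+\kappa)\bar x_j(K)$ is the
image of $\bar\varphi_j(K)$ under a matrix that is bounded, together with its
inverse, on $\cK_0$. Thus $H_j\succeq cI$ for $j\ge t_0+L$, provided that
$\beta$ is small.

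Let $\Theta_j\T:=\kappa B_\star[-\hat K_j\;\,I]$. For $t_0+L/2\le i<j$, we have
$v_i=\Theta_j\T\varphi_i+O(\beta+\gamma(j-i))$. Older data contribute
$O(\lambda^{L/2}\sqrt L)$ to $H_j$ and $Z_j$. Consequently,
$\|\Delta_j-\Theta_j\|\le C\beta+o(1)\le1$ for $j\ge t_0+L$.

As long as $j<\tau$, the matrix $\tes_j-\Delta_j$ is then bounded, so the
saturation multiplies it by a factor $s_j\in[c,1]$. The distance
$b_j:=\|B_j-(1+\kappa)B_\star\|$ satisfies
\[
b_{j+1}\le(1-\gamma s_j)b_j+\gamma s_j\le b_j-c\gamma.
\]
As $b_j$ is bounded on $\cD$, we get $\tau\le t_0+T'$ with
$T':=\lceil C/\gamma\rceil$. The imposed event has probability at least
$\varpi:=e^{-CT'/\sigma^2}$. By~\eqref{eq:U}, inequality~\eqref{eq:trial} holds
with these $T'$ and $\varpi$, and~\eqref{eq:late} proves the upper bound.\qed

\section{An Explicit Example}
\label{sec:example}

Let $n=m=1$ and $d_t=D\cos(\omega_0t)$, with $D\ne0$ and $\omega_0\in(0,\pi)$.
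Then $p(1,\eta)=\tfrac12D^2|B_\star+\eta(e^{\ii\omega_0}-\cA_\star)|^2$.
Minimizing over $\eta\in\R$ gives
\[
p_\star=\frac{D^2B_\star^2}{2}\cdot
\frac{\sin^2\omega_0}{1-2\cA_\star\cos\omega_0+\cA_\star^2}.
\]
The first factor is the power needed to cancel $B_\star d_t$ outright. The
second is at most one, since it suffices for the disturbance to make $x_t$
proportional to $d_t$. It equals one exactly when $\cos\omega_0=\cA_\star$, so
this frequency maximizes $\Lambda$ for a given amplitude. A slow tone has
$p_\star$ of order $\omega_0^2$, although it satisfies
Assumption~\ref{ass:dither} just as well.

\section{Conclusions}

In this paper, we found the logarithmic asymptotics of the lifetime of \alg{}
for small stepsize, fixed forgetting factor, and small Gaussian noise, starting
from the optimal steady state. The exponent is the sum of two costs. One is the
energy needed to cancel the dither. The other comes from the precision with
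which the cancellation must hold, and depends only on $\gamma$ and $\lambda$.
Saturating the estimator step turns the quasi-polynomial lifetime into an
exponential one. Non-Gaussian noise and the joint limit $\gamma\to0$,
$\lambda\to1$ are not covered by our analysis.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:path}}
\label{app:path}

(i) Let $\xi=\col(\xi_x,\eta)$ satisfy $\xi\T\bar\varphi_t(K)=0$ for all $t$.
Set $a:=\xi_x+K\T\eta$ and $\cA:=A_\star+B_\star K$. The polynomial row
\[
a\T\operatorname{adj}(zI-\cA)B_\star+\eta\T\det(zI-\cA)=:\sum_{k=0}^n\eta_k\T z^k
\]
annihilates $\hat d_\omega$ at $z=e^{\ii\omega}$ for each $\omega\in\Omega$.
Thus $\sum_k\eta_k\T d_{t+k}\equiv0$, and the row vanishes by
Assumption~\ref{ass:dither}. Its leading coefficient gives $\eta=0$, and
controllability gives $a=0$. Hence $\xi=0$.

By compactness, the vector of Fourier coefficients of
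$\xi\T\bar\varphi_t(K)$ has norm at least $c$ for all unit $\xi$ and
$K\in\cK_0$. Any $q$ consecutive samples are obtained from this vector through
a diagonal unitary matrix and a fixed invertible Vandermonde matrix. This
proves the first bound. The second follows by taking $\xi=\col(-K\T\eta,\eta)$.

(ii) The solution $P(K)$ of $\cA\T P\cA-P=-I$ is Lipschitz on $\cK_0$ and
satisfies $I\preceq P(K)\preceq CI$. By~\eqref{eq:slow}, along the unforced
dynamics, $x_j\T P(\hat K_j)x_j$ is multiplied at each step by at most
$(1+C\gamma)(1-c)$. This proves the bound on products, after increasing $\rho$
above $\lambda$ if necessary. The error $e_t:=x_t-\bar x_t(\hat K_t)$ obeys
\[
e_{t+1}=(A_\star+B_\star\hat K_t)e_t+v_t+O(\gamma),\qquad e_0=0.
\]
The Cauchy--Schwarz inequality gives the bounds on $e_t$ and $\varphi_t$. The
bound on $H_t$ follows from $U_{t-k}\le\rho^{-k}U_t$ and $\lambda<\rho$.
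Finally, $\|Z_t\|^2\le U_t\Tr H_t$.

(iii) Let $\Phi$ and $V$ have the columns $\lambda^{k/2}\varphi_{t-1-k}$ and
$\lambda^{k/2}v_{t-1-k}$, $k\ge0$. Then $H_t=\Phi\Phi\T$ and
$\Delta_t=H_t^{-1}\Phi V\T$. The operator norm of $H_t^{-1}\Phi$ is
$\lambda_{\min}(H_t)^{-1/2}$, and $\|V\|^2\le U_t$.

(iv) By (ii), $\|\varphi_j-\bar\varphi_j(\hat K_t)\|\le C(\gamma+\sqrt{U_t})$
for $t-q\le j<t$. For small $\beta_0$ and $\gamma$, item (i) gives
$H_t\succeq cI$, and (iii) completes the proof.\qed

\section{Proof of Lemma~\ref{lem:gain}}
\label{app:gain}

Let $V_j:=J(K_j,\theta_\star)-J(K_\star,\theta_\star)$. For $j<\tau$ and small
$\gamma$, the segment from $K_j$ to $K_{j+1}$ lies in a fixed compact subset of
$\cK$. If $r'$ is small and $\|\tes_j\|\le r'$, then
$\|G(K_j,\theta_j)-G(K_j,\theta_\star)\|\le Cr'$. Taylor's formula and
Lemma~\ref{lem:pl} give
\[
V_{j+1}\le V_j-\gamma\|G(K_j,\theta_\star)\|^2+C\gamma(r'+\gamma)
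\le\big(1-\gamma/\mu(\theta_\star)\big)V_j+C\gamma(r'+\gamma).
\]
By~\eqref{eq:init}, this also holds for negative $j$. Iterating gives
$V_t\le C(e^{-T_0/\mu(\theta_\star)}+r'+\gamma)$. Since $K_\star$ is the unique
minimizer on the compact set, the claim follows for large $T_0$ and small
$r'$.\qed

\section{Proof of Lemma~\ref{lem:energy}}
\label{app:energy}

Shift time so that $t_0=0$. This changes only the phases of the dither, on
which no constant depends. For a sequence $y$, write $\|y\|_{\mathcal I}$ for
its $\ell^2$ norm on $\mathcal I$. We may assume
$\|v\|_{\mathcal I}^2\le p_\star N$. Let
$\mathcal I':=\{j\in\mathcal I\mid j\ge\sqrt N\}$ and
$\bar x:=\bar x(K_\star)$.

Let $x'$ solve the same time-varying equation as $x$, but from
$x_0'=\bar x_0$. Lemma~\ref{lem:path}(ii) and Young's inequality give
$\|x'\|_{\mathcal I}\le C\sqrt N$. They also give
$\|x_j-x_j'\|\le CN^3\rho^{\sqrt N}\le r$ on $\mathcal I'$ for large $N$. The
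difference $z:=x'-\bar x$ obeys
\[
z_{j+1}=\cA_\star z_j+v_j',\qquad z_0=0,\qquad
v_j':=v_j+B_\star(\hat K_j-K_\star)x_j',
\]
with $\|v'\|_{\mathcal I}\le\|v\|_{\mathcal I}+Cr\sqrt N$.

Write $\xi=\col(\xi_x,\eta)$, $a:=\xi_x+K_\star\T\eta$ and
$m_j:=\xi\T\bar\varphi_j(K_\star)=\sum_\omega\hat m_\omega e^{\ii\omega j}$,
with $\hat m_\omega$ as in~\eqref{eq:p}. The hypotheses imply
\begin{equation}\label{eq:cancel}
\|m+a\T z\|_{\mathcal I'}\le Cr\sqrt N.
\end{equation}
We have $\|m\|_{\mathcal I'}\ge c\sqrt N$ by Lemma~\ref{lem:path}(i), and
$\|z\|_{\mathcal I}\le C\sqrt N$. For small $r$, this forces $\|a\|\ge c$.
Hence $p:=p(a,\eta)$ belongs to $[p_\star,C]$.

We test~\eqref{eq:cancel} against the bounded real sequence
$f_j:=\sum_\omega\hat m_\omega e^{\ii\omega j}/\|\Gamma_\omega\T a\|^2$.
Orthogonality of distinct frequencies gives
$\sum_{j\in\mathcal I'}f_jm_j=Np+O(\sqrt N)$. Moreover,
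\[
\sum_{j\in\mathcal I'}f_ja\T z_j=\sum_{i\in\mathcal I}\psi_i\T v_i',\qquad
\psi_i:=\sum_{j\in\mathcal I',\,j>i}f_j(\cA_\star\T)^{j-1-i}a.
\]
The vectors $\psi_i$ are bounded. For $i\in\mathcal I'$, summing the geometric
series gives
\[
\psi_i=\sum_\omega\hat m_\omega e^{\ii\omega i}\,
\frac{\overline{\Gamma_\omega\T a}}{\|\Gamma_\omega\T a\|^2}+O(\rho^{N-i}).
\]
Therefore $\|\psi\|_{\mathcal I}^2=Np+O(\sqrt N)$. By~\eqref{eq:cancel} and the
Cauchy--Schwarz inequality,
\[
Np-C\sqrt N\le CrN+(Np+C\sqrt N)^{1/2}\big(\|v\|_{\mathcal I}+Cr\sqrt N\big).
\]
It follows that $\|v\|_{\mathcal I}/\sqrt N\ge\sqrt{p_\star}-C(r+N^{-1/2})$.
We conclude by taking $r$ small and then $N_0$ large.\qed

\section{Proof of Proposition~\ref{prop:tail}}
\label{app:tail}

Throughout, $s$ is large. Let $N:=\lfloor2(s-4\log s)/\ell\rfloor$ and
$\mathcal I:=\{t-N,\dots,t-1\}$. By~\eqref{eq:U}, outside an event of
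$\bP_t$-probability at most $Cse^{-s^4/(8\sigma^2)}\le e^{-2\Psi(s)}$, we have
\begin{equation}\label{eq:Ub}
U_j\le s^4,\quad\text{and hence}\quad\|\varphi_j\|\le Cs^2,
\qquad t-N\le j\le t.
\end{equation}

\paragraph*{Reduction to a fixed direction}
Assume~\eqref{eq:Ub} and $\|\Delta_t\|>e^s$. Lemma~\ref{lem:path}(iii) gives
$\lambda_{\min}(H_t)\le s^4e^{-2s}$. Since $H_t\succeq\lambda^tH_0$, this is
possible only if $t>N$, which we assume from now on. A unit eigenvector $\xi_0$
for the smallest eigenvalue satisfies
$|\xi_0\T\varphi_{t-k}|\le s^2e^{-s+k\ell/2}$. Fix an $e^{-s}$-net of the unit
sphere with at most $(3e^s)^{n+m}$ points. Some point $\xi=\col(\xi_x,\eta)$ of
the net satisfies
\begin{equation}\label{eq:slabs}
|\xi\T\varphi_{t-k}|\le b_k:=s^3e^{-s+k\ell/2}\le1/s,\qquad k=1,\dots,N.
\end{equation}

Write $\xi\T\varphi_j=a_j\T x_j+\eta\T d_j$, where
$a_j:=\xi_x+\hat K_j\T\eta$. We claim that
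\begin{equation}\label{eq:aj}
\|a_j\|\ge s^{-3},\qquad j\in\mathcal I.
\end{equation}
Otherwise, \eqref{eq:slow} and $\gamma\le e^{-s}$ would give
$\|a_j\|\le2s^{-3}$ on all of $\mathcal I$. Then $\|\eta\|\ge c$, while
\eqref{eq:Ub} and~\eqref{eq:slabs} give $|\eta\T d_j|\le C/s$ on $\mathcal I$.
This contradicts Lemma~\ref{lem:path}(i).

\paragraph*{Cost of the precision}
For a fixed $\xi$, let $\mathcal B_\xi$ be the event that~\eqref{eq:slabs}
and~\eqref{eq:aj} hold. Given $\cF_{j-1}$, the vector $a_j$ is known and
$a_j\T x_j$ is Gaussian with variance $\sigma^2\|a_j\|^2$. The two constraints
at $j=t-k$ thus have conditional probability at most $s^3b_k/\sigma$. Note that
$t-N-1\ge t-M$. If $\sigma\ge s^{-2}$, successive conditioning gives
\begin{equation}\label{eq:sb}
\bP_t(\mathcal B_\xi)\le\prod_{k=1}^Ns^8e^{-s+k\ell/2}
=s^{8N}e^{-sN+\ell N(N+1)/4}\le e^{-s^2/\ell+Cs\log s}.
\end{equation}
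A union bound over the net proves~\eqref{eq:tail1} in this case. If
$\sigma<s^{-2}$, we observe that $\|\Delta_t\|>e^s$ forces $U_t>\beta_0$ by
Lemma~\ref{lem:path}(iv). This has $\bP_t$-probability at most
$Ce^{-\beta_0s^4/8}$, and~\eqref{eq:tail1} follows again.

\paragraph*{Joint cost of precision and energy}
Take $r$ from Lemma~\ref{lem:energy} with tolerance
$\varepsilon':=\varepsilon/4$. Under the additional condition on the gains
in~\eqref{eq:tail2}, the bounds~\eqref{eq:Ub} and~\eqref{eq:slabs} allow us to
apply that lemma. Hence
$\mathcal E:=\sum_{j\in\mathcal I}\|v_j\|^2\ge(1-\varepsilon')p_\star N$.

Let $\bP'$ be the law under which the $v_j$, $j\in\mathcal I$, have covariance
$(\sigma^2/\varepsilon')I$. Then
\[
\frac{d\bP}{d\bP'}=(\varepsilon')^{-nN/2}
e^{-(1-\varepsilon')\mathcal E/(2\sigma^2)},
\]
and consequently
\[
\bP_t\big(\mathcal B_\xi,\ \mathcal E\ge(1-\varepsilon')p_\star N\big)
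\le(\varepsilon')^{-nN/2}e^{-(1-\varepsilon')^2p_\star N/(2\sigma^2)}\,
\bP_t'(\mathcal B_\xi).
\]
If $\sigma\ge s^{-2}$, the bound~\eqref{eq:sb} also holds under $\bP'$, since
the variances have only increased. If $\sigma<s^{-2}$, we bound the last factor
by one, since $s^2$ is then negligible compared with $s/\sigma^2$. In both
cases, $N\sim2s/\ell$ and a union bound over the net give~\eqref{eq:tail2} for
large $s$.\qed

\section{Proof of Lemma~\ref{lem:avg}}
\label{app:avg}

Write $\bE_j:=\bE[\,\cdot\mid\cF_{j-M}]$. Since $X_j\le e^L$, integrating
\eqref{eq:tail1} with $\varepsilon=1/2$ gives $\bE_jX_j^2\le C$, with $C$
independent of $\delta$. By Lemma~\ref{lem:path}(iv) and~\eqref{eq:U}, there is
$\kappa>0$, depending on $r$ but not on $\delta$, such that
$\bP(X_j>r/4\mid\cF_{j-M})\le Ce^{-4\kappa/\sigma^2}$.

Set $\nu:=\kappa\gamma^{1-\delta}/\sigma^2$, so that
$\nu X_j\le\kappa/\sigma^2$. The inequality $e^y\le1+ye^y$ and the
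Cauchy--Schwarz inequality give
\[
\bE_je^{\nu X_j}\le e^{\nu r/4}+\nu e^{\kappa/\sigma^2}
\bE_j\big[X_j\mathbf 1_{\{X_j>r/4\}}\big]
\le e^{\nu r/4}+C\nu e^{-\kappa/\sigma^2}.
\]
Choose $\sigma_r$ such that $Ce^{-\kappa/\sigma_r^2}\le r/4$. The right-hand
side is then at most $e^{\nu r/2}$. With $w_j:=(1-\gamma)^{t-1-j}\le1$, Jensen's
inequality gives $\bE_je^{\nu w_j(X_j-r/2)}\le1$.

Since $X_j$ is $\cF_j$-measurable, the product of these exponentials over any
residue class modulo $M$ has mean at most one. H\"older's inequality over the
$M$ classes yields
\[
\bE\exp\Big(\frac\nu M\sum_{j=0}^{t-1}w_j(X_j-r/2)\Big)\le1.
\]
As $\sum_jw_j\le1/\gamma$, the sum exceeds $r/(2\gamma)$ on the event in the
statement. Its probability is therefore at most
$\exp(-\kappa r\gamma^{-\delta}/(2M\sigma^2))$. This is below $e^{-2\Lambda}$
for small $\gamma$, because $M\le CL$ and $\Lambda\le CL^2/\sigma^2$.\qed

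\section{Proof of Proposition~\ref{prop:burst}}
\label{app:burst}

\paragraph*{A trajectory that misses exactly one direction}
With $\hat m_\omega$ evaluated at $(a_\star,\eta_\star)$, define
\[
\hat v_\omega:=-\hat m_\omega
\frac{\overline{\Gamma_\omega\T a_\star}}{\|\Gamma_\omega\T a_\star\|^2},\qquad
x_j^\circ:=\sum_{\omega\in\Omega}\Gamma_\omega
(B_\star\hat d_\omega+\hat v_\omega)e^{\ii\omega j}
+\alpha\sum_{k=1}^{n-1}g_k\cos(\omega_k'j).
\]
Here the $g_k$ form a basis of $a_\star^\perp$, and the
$\omega_k'\in(0,\pi)\setminus\Omega$ are distinct. The sequence $x^\circ$ is
real and satisfies $a_\star\T x_j^\circ+\eta_\star\T d_j=0$. The disturbance
$v_j^\circ:=x_{j+1}^\circ-\cA_\star x_j^\circ-B_\star d_j$ has mean power
$p_\star+O(\alpha^2)$. Fix $\alpha>0$ such that this is at most
$p_\star+\varepsilon/2$.

The regressor $\varphi_j^\circ:=\col(x_j^\circ,K_\star x_j^\circ+d_j)$ is
orthogonal to $\xi_\star$ and spans $\xi_\star^\perp$. Indeed, suppose that
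$a\T x_j^\circ+\eta\T d_j\equiv0$. The added frequencies force
$a=\vartheta a_\star$ for some $\vartheta\in\R$, and Lemma~\ref{lem:path}(i)
then forces $\eta=\vartheta\eta_\star$. By the Vandermonde argument of
Appendix~\ref{app:path}, the Gram matrices of $\varphi^\circ$ over windows of a
fixed length are uniformly positive definite on $\xi_\star^\perp$.

\paragraph*{The event $\cW$}
During the first $\lceil\sqrt L\rceil$ steps after $t_0$, require
$\|v_j\|^2\le(1-\rho)\beta_0/2$. Then relabel $t_0+\lceil\sqrt L\rceil$ as time
$0$, so that $t_1$ becomes $N$. For small $\gamma$ we have $U_0\le\beta_0$. By
Lemma~\ref{lem:path}, $cI\preceq H_0\preceq CI$, and $x_0$ and $Z_0$ are
bounded. With $y_j:=\xi_\star\T\varphi_j$ and a small constant $\beta$, require
further
\begin{equation}\label{eq:W}
\begin{gathered}
\|x_j-x_j^\circ\|\le\beta\quad(1\le j\le N),\\
|y_j|\le\gamma^{2\delta}\lambda^{j/2}\quad(1\le j<N),\qquad
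\lambda^{N/2}\le y_N\le2\lambda^{N/2}.
\end{gathered}
\end{equation}
By~\eqref{eq:slow}, $\|\hat K_j-K_\star\|\le2r$ throughout. If $r\le\beta$,
then on $\cW$ the vector $v_0$ is bounded, $v_j=v_j^\circ+O(\beta)$ for
$1\le j<N$, and $\varphi_j=\varphi_j^\circ+O(\beta)$ for $1\le j\le N$. Fix
$\beta$ so small that the Gram matrices of $\varphi$ remain uniformly positive
definite on $\xi_\star^\perp$, and that these bounds imply
\begin{equation}\label{eq:Wen}
\sum_{j=0}^{N-1}\|v_j\|^2\le(p_\star+\varepsilon)N+C.
\end{equation}

\paragraph*{Item (i)}
Given $\cF_{j-1}$, the quantity $y_j$ is an affine function of $x_j$. Its
gradient is $a_\star+O(r)$ and its value at $x_j^\circ$ is $O(r)$. Fix $r$
small compared with $\beta$. For small $\gamma$, the slab prescribed
in~\eqref{eq:W} then passes within $\beta/2$ of $x_j^\circ$. The admissible set
for $x_j$ thus has volume at least $c\gamma^{2\delta}\lambda^{j/2}$.

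The initial steps have probability at least $e^{-C\sqrt L}$. By~\eqref{eq:Wen}
and $\sigma\le1$, integrating the Gaussian densities gives
\begin{align*}
-\log\bP(\cW\mid\cF_{t_0})
&\le2\delta LN+\frac{\ell N^2}{4}
+\frac{(p_\star+\varepsilon)N+C}{2\sigma^2}+CL\\
&\le(1+\delta)(1+5\delta)\frac{L^2}{\ell}
+(1+\delta)\frac{(p_\star+\varepsilon)L}{\ell\sigma^2}+C(L+\sigma^{-2}).
\end{align*}
Since $(1+\delta)(1+5\delta)<1+8\delta$, item (i) follows.

\paragraph*{Item (ii)}
On $\cW$, we have $cI\preceq H_1\preceq CI$ and $\|Z_1\|\le C$. Use orthonormal
coordinates whose first axis is $\xi_\star$, and set
\[
D_j:=\operatorname{diag}(\lambda^{-j/2},I),\qquad
\check H_j:=D_jH_jD_j,\qquad
\epsilon_j:=\lambda^{j/2}+\gamma^{2\delta}.
\]
For $1\le j\le N$, the recursions for $H$ and $Z$ and~\eqref{eq:W} give the
following bounds.
\begin{itemize}
\item The first diagonal entry of $\check H_j$ is
$\lambda^{-1}\xi_\star\T H_1\xi_\star+\sum_{i=1}^{j-1}\lambda^{-1-i}y_i^2$. The
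sum is $O(N\gamma^{4\delta})$, so the entry lies in $[c,C]$.
\item The lower diagonal block of $\check H_j$ lies between $cI$ and $CI$. This
follows from the excitation on $\xi_\star^\perp$, or from $H_1\succeq cI$ when
$j$ is bounded.
\item The off-diagonal block of $\check H_j$ and the first row of $D_jZ_j$ have
norm at most
\[
C\lambda^{-j/2}\Big(\lambda^j+\sum_{i=1}^{j-1}\lambda^{j-i}|y_i|\Big)
\le C\epsilon_j.
\]
The other rows of $D_jZ_j$ are bounded.
\end{itemize}
Hence there is a constant $j_0$ such that, for $j_0\le j\le N$, we have
$cI\preceq\check H_j\preceq CI$, and the off-diagonal block of
$\check H_j^{-1}$ is $O(\epsilon_j)$. The matrix
$D_j^{-1}\Delta_j=\check H_j^{-1}D_jZ_j$ is then bounded, and its first row is
$O(\epsilon_j)$. It follows that
\[
\|\Delta_j\|\le C\big(1+\gamma^{2\delta}\lambda^{-j/2}\big).
\]
This also holds for $0\le j<j_0$, where $H_j\succeq cI$. Since
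$c\gamma^{-1-\delta}\le\lambda^{-N/2}\le C\gamma^{-1-\delta}$, we obtain
$\gamma\sum_{j=0}^N\|\Delta_j\|\le C(\gamma L+\gamma^\delta)=o(1)$. If $t_0=0$,
then $U_j\le\beta_0$ during the initial steps too, and they add only
$O(\gamma\sqrt L)$.

\paragraph*{Item (iii)}
The recursions for $H$ and $Z$ give
\[
\Delta_{N+1}=\Delta_N+g\,(v_N-\Delta_N\T\varphi_N)\T,\qquad
g:=H_{N+1}^{-1}\varphi_N
=\frac{D_N\check H_N^{-1}\check\varphi}
{\lambda+\check\varphi\T\check H_N^{-1}\check\varphi},
\]
where $\check\varphi:=D_N\varphi_N$ is bounded and has first entry in $[1,2]$.
The vector $\check H_N^{-1}\check\varphi$ is bounded. Its first entry lies in
$[c,C]$, because $\epsilon_N=o(1)$. Therefore
\[
\xi':=g/\|g\|=\xi_\star+o(1),\qquad
c\gamma^{-\delta}\le\gamma\|g\|\le C\gamma^{-\delta}.
\]
The vector $\Delta_N\T\varphi_N=(D_N^{-1}\Delta_N)\T\check\varphi$ is bounded
and, like $g$, is $\cF_N$-measurable. Set
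$\zeta:=\gamma\|g\|(v_N-\Delta_N\T\varphi_N)$. Values with
$\|\zeta\|\le c\gamma^{-\delta}$ correspond to bounded values of $v_N$. On this
ball, the conditional density of $\zeta$ is thus at least
$c\gamma^{n\delta}e^{-C/\sigma^2}\ge\gamma^ne^{-C/\sigma^2}$.\qed

\begin{thebibliography}{99}

\bibitem{sforni}
L.~Sforni, G.~Carnevale, I.~Notarnicola, and G.~Notarstefano,
``Stability-certified on-policy data-driven LQR via recursive learning and
policy gradient,'' arXiv:2403.05367, 2024.

\bibitem{zhao}
F.~Zhao, A.~Chiuso, and F.~D\"orfler, ``Policy gradient adaptive control for
the LQR: Indirect and direct approaches,'' arXiv:2505.03706, 2025.

\bibitem{bartos}
M.~Bartos, J.~K\"ohler, F.~D\"orfler, and M.~N. Zeilinger, ``Stability of
certainty-equivalent adaptive LQR for linear systems with unknown time-varying
parameters,'' arXiv:2511.08236, 2025.

\bibitem{wang}
F.~Wang and L.~Janson, ``Exact asymptotics for linear quadratic adaptive
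control,'' \emph{Journal of Machine Learning Research}, vol.~22, 2021.

\bibitem{song}
B.~Song, S.~Weissmann, M.~Staudigl, and A.~Iannelli, ``Biased stochastic
gradient descent under local geometry, with application to data-driven LQR,''
arXiv:2602.18933, 2026.

\bibitem{dupuis}
P.~Dupuis and H.~J. Kushner, ``Stochastic approximation and large deviations:
Upper bounds and w.p.1 convergence,'' \emph{SIAM Journal on Control and
Optimization}, vol.~27, 1989.

\bibitem{williams}
N.~Williams, ``Escape dynamics in learning models,'' \emph{Review of Economic
Studies}, vol.~86, 2019.

\bibitem{anderson}
B.~D.~O. Anderson, ``Adaptive systems, lack of persistency of excitation and
bursting phenomena,'' \emph{Automatica}, vol.~21, 1985.

\bibitem{tsakalis}
K.~S. Tsakalis, ``Bursting scenaria in adaptive algorithms: Performance
limitations and some remedies,'' \emph{Kybernetika}, vol.~33, pp.~17--40, 1997.

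\bibitem{goel}
A.~Goel, A.~L. Bruce, and D.~S. Bernstein, ``Recursive least squares with
variable-direction forgetting: Compensating for the loss of persistency,''
\emph{IEEE Control Systems Magazine}, vol.~40, 2020.

\bibitem{niedzwiecki}
M.~Nied\'zwiecki and L.~Guo, ``Nonasymptotic results for finite-memory WLS
filters,'' \emph{IEEE Transactions on Automatic Control}, vol.~36, 1991.

\bibitem{dunker}
T.~Dunker, M.~A. Lifshits, and W.~Linde, ``Small deviation probabilities of
sums of independent random variables,'' in \emph{High Dimensional
Probability}, Birkh\"auser, 1998.

\bibitem{simchowitz}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without
mixing: Towards a sharp analysis of linear system identification,'' in
\emph{Conference on Learning Theory}, 2018.

\bibitem{imkeller}
P.~Imkeller and I.~Pavlyukevich, ``First exit times of SDEs driven by stable
L\'evy processes,'' \emph{Stochastic Processes and their Applications},
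vol.~116, 2006.

\bibitem{rhee}
X.~Wang, S.~Oh, and C.-H. Rhee, ``Eliminating sharp minima from SGD with
truncated heavy-tailed noise,'' in \emph{International Conference on Learning
Representations}, 2022.

\bibitem{fazel}
M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi, ``Global convergence of policy
gradient methods for the linear quadratic regulator,'' in \emph{International
Conference on Machine Learning}, 2018.

\end{thebibliography}
\end{document}
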